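# A Homotopy Method for Nonlinear Complementarity Problems Can Be Intractable from Every Regular Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The homotopy method of Ding and Yin follows a curve in a box $[0,M]^n$ from an initial point and $2n$ initial multipliers chosen by the user. For any prescribed bound $\bar M$, we construct quadratic problems that are hard for this method for all $M\in[1,\bar M]$ and all regular starting points, including those arbitrarily close to a solution. In one family the box contains a single, nondegenerate solution, and every such curve has exponential length and exponentially many turning points. In another, all solutions in the box can be approximated in polynomial time, yet the end point of any such curve decides a quantified Boolean formula. It is therefore PSPACE-hard to find any solution that the method can reach, and to decide whether some regular starting point leads to a solution.

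**Keywords:** Nonlinear complementarity problem (NCP); homotopy equations; starting point; PSPACE-hardness.
**Mathematics subject classification:** 90C33, 65H20, 68Q17

## 1. Introduction

Given a smooth map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

The probability-one homotopies of Chow, Mallet-Paret and Yorke [3] were applied to this problem by Watson [14]; see also [1, 2]. Ding and Yin [4] proposed an interior homotopy on a box $[0,M]^n$ which needs no assumption on $\nabla F$. It can be started from any regular starting point, and almost every starting point is regular. If the curve does not end at a solution, their algorithm enlarges the box and starts again. In their experiments on a quadratic problem, different starting points led to different solutions. This raises the question of what the method can do when its starting point is chosen as well as possible.

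The lower bounds known to us for path following concern a prescribed start or a finite list of starts. Murty [10] found exponentially long complementary pivoting paths. Morris [9] and Savani and von Stengel [12] obtained such paths for every choice of the initially dropped label. Building on [11], Goldberg, Papadimitriou and Savani [6] proved that it is PSPACE-complete to compute the end of a prescribed fixed-point homotopy, or any of the equilibria reached by the Lemke–Howson algorithm. Goldberg [5] treated fixed-point paths in the plane. For the related problem of finding an equilibrium of positive index, see [8].

Two new difficulties arise when all starting points are allowed. The initial point may be placed next to any solution, bypassing a computation built into the problem. Also, the initial multipliers act as arbitrary weights, so they can hold some variables almost fixed while others move.

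We overcome both difficulties by following the curve backward from its end. For a prescribed $\bar M$, written in binary, we construct quadratic maps with the following properties for **every** $M\in[1,\bar M]$ and **every** regular starting point.

1. There is exactly one solution in the box, and its Jacobian is nonsingular. The curve has length at least $2^m$ and at least $2^m$ turning points, in dimension $O(m+\log\bar M)$.
2. There are exactly seven solutions in the box, all easy to compute. The end point of the curve reveals the truth value of a given quantified Boolean formula.
3. The NCP has exactly two solutions in the box, both easy to compute. The curve ends at one of them if the given formula is true, and at a point that does not solve the NCP if it is false.

The first two constructions also apply to regular paths of other homotopies, provided that the path ends at a solution in the box and the homotopy satisfies condition (2.3) below with a prescribed constant.

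Section 2 contains the constructions and proofs. The examples in Section 3 explain the role of the hypotheses, and Section 4 records what remains open.

## 2. Main results on the choice of the starting point

Call $x\in[0,M]^n$ a *box solution* if $F_i(x)\ge0$ whenever $x_i<M$, and $F_i(x)\le0$ whenever $x_i>0$. Every solution of (1.1) in the box is a box solution. Put

$$Z=[1/4,\,3/4]^n,\qquad d=(2,1,\dots,1)^T .$$

A *starting point* is a triple $w^{(0)}=(x^{(0)},y^{(0)},z^{(0)})\in(0,M)^n\times\mathbb R^{2n}_{++}$. With $p_i=x_i^{(0)}y_i^{(0)}$ and $q_i=(M-x_i^{(0)})z_i^{(0)}$, the homotopy equations of [4] are

$$(1-t)(F(x)-y+z)+t(x-x^{(0)})=0,\qquad x_iy_i=tp_i,\qquad (M-x_i)z_i=tq_i. \tag{2.1}$$

The starting point is *regular* if $0$ is a regular value of this system on $(0,M)^n\times\mathbb R^{2n}_{++}\times(0,1]$. This is the requirement in Step (i) of the algorithm of [4]. We use three known facts.

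**Lemma 2.1.** (Generic Regularity [4]) *If $F$ is polynomial, then almost every starting point is regular.*

**Lemma 2.2.** (Orientation Rule [1]) *Let $H(x,t)$ be a $C^1$ map from an open subset of $\mathbb R^{n+1}$ to $\mathbb R^n$. Consider a unit-speed $C^1$ curve in $H^{-1}(0)$ along which $\n abla H$ has rank $n$. On this curve $\det\partial_xH=\lambda\dot t$, where $\lambda$ is continuous and nowhere zero.*

**Lemma 2.3.** (Quantified Boolean Formulas [13]) *Deciding the truth of a closed quantified Boolean formula in prenex form is PSPACE-complete.*

We consider, more generally, homotopies

$$H(x,t)=(1-t)F(x)+t\,r(x,t), \tag{2.2}$$

where $r$ is $C^1$ on $\Omega\times[0,1]$ for an open set $\Omega\supset Z$. We call $H$ *$L$-admissible* if there is a number $\Lambda\ge1$ such that, on $Z\times[0,1/2]$,

$$\sum_i\Big(|r_i|+|\partial_tr_i|+\sum_j|\partial_{x_j}r_i|\Big)\le\Lambda,\qquad d^T(\partial_xr)\,d\ge\frac{\Lambda}{L}. \tag{2.3}$$

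No upper bound on $\Lambda$ is imposed.

A *regular path* is a curve as in Lemma 2.2 which lies in $\{0<t\le1\}$ and starts at a point with $t=1$ and $\det\partial_xH>0$. It *ends at* $x^*$ if it converges to $(x^*,0)$. A *turning point* is a local extremum of $t$ after the start. Since $\dot t<0$ initially, Lemma 2.2 gives

$$\dot t\le0\quad\Longrightarrow\quad\det\partial_xH\ge0 \tag{2.4}$$

along every regular path.

**Proposition 2.1.** *Let $F$ be polynomial and $1\le M\le L/48$. For every starting point, eliminating $y,z$ from (2.1) gives an $L$-admissible homotopy. If the starting point is regular and there are finitely many box solutions, then the curve through it is a regular path which ends at one of them.*

*Proof.* The elimination preserves regularity and gives (2.2) with

$$r_i=x_i-x_i^{(0)}+(1-t)\Big(\frac{q_i}{M-x_i}-\frac{p_i}{x_i}\Big).$$

Let $\beta_i=1+p_i+q_i/M^2$. On $Z\times[0,1/2]$ we have

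$$|r_i|+|\partial_tr_i|+|\partial_{x_i}r_i|\le24M\beta_i,\qquad \partial_{x_i}r_i\ge\beta_i/2 .$$

Thus (2.3) holds with $\Lambda=24M\sum_i\beta_i$.

Uniformly for $t\ge t_0>0$, the component $H_i$ is negative when $x_i$ is near $0$ and positive when $x_i$ is near $M$. Hence the zeros with $t\ge t_0$ form a compact set. The only zero with $t=1$ is $x^{(0)}$, and there $\partial_xH=I$. For a regular starting point, the component through this zero is therefore a half-open arc along which $t\to0$.

By (2.1), each limit point of $x$ along this arc is a box solution. The limit set is connected and finite, so it is a single point. ∎

We now turn a pair of polynomials in two variables into a quadratic NCP. Fix an integer $L\ge48$ and put

$$\delta=\frac1{1000L},\qquad c=\frac{\delta}{10},\qquad R=\frac{100L}{\delta},\qquad k(v)=\frac{v^3}{600}-v.$$

On $[-10,10]$ we have $k'\le-1/2$ and $|k|\le25/3$.

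A *circuit* is a list of gates

$$\xi_j=Q_j(v,u,\xi_1,\dots,\xi_{j-1}),\qquad j=1,\dots,N,$$

where each $Q_j$ is a rational polynomial of degree at most two. Write $\hat\xi_j(v,u)$ for the polynomial computed by gate $j$. The *size* of the circuit is the total bit length of the $Q_j$, of $R$, and of a given bound for the $|\hat\xi_j|$ on $[-R,R]^2$.

Induction over the gates gives an integer $B\ge1$, computable in time polynomial in the size, with two properties on this square. It bounds all $\hat\xi_j$ and their first partial derivatives in absolute value, and

$$\max_j|\xi_j-Q_j|\le\eta\le1/B\quad\Longrightarrow\quad\max_j|\xi_j-\hat\xi_j|\le B\eta. \tag{2.5}$$

Suppose that three gates $\xi_g,\xi_h,\xi_k$ compute $g(v,u)$, $h(v,u)$ and $k(v)$, where on $[-R,R]^2$

$$vg>0\ \text{ if }|v|\ge10,\qquad uh\ge1\ \text{ if }|u|\ge10. \tag{2.6}$$

Let $n=N+3$ and $\delta'=\delta/(B+1)$. Introduce affine coordinates $(s,v,u,\xi)$ on $\mathbb R^n$ by

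$$x=\frac12(1,\dots,1)^T+\frac1{100}\Big(sd+(0,\delta v,\delta u,\delta'\xi_1,\dots,\delta'\xi_N)^T\Big). \tag{2.7}$$

For $\varepsilon>0$, define a quadratic map $F$ by

$$F_2=\xi_k-s,\qquad F_3=\xi_h,\qquad F_{3+j}=\xi_j-Q_j,\qquad d^TF=\varepsilon\xi_g. \tag{2.8}$$

The last equation determines $F_1$.

**Proposition 2.2.** *For every $M\in[1,L]$, the box solutions of (2.8) are exactly the points with*

$$(v,u)\in(-10,10)^2,\qquad g(v,u)=h(v,u)=0,\qquad s=k(v),\qquad \xi=\hat\xi(v,u).$$

*They are zeros of $F$ in the interior of $Z$. At each of them, $\det\nabla F$ has the sign of $g_vh_u-g_uh_v$.*

*Proof.* For $i\ge2$, the number $100(x_i-x_1/2-1/4)$ equals $\delta v$, $\delta u$ or $\delta'\xi_{i-3}$, according to the index. On the box its absolute value is at most $100M$, so $|v|,|u|\le R$. It is at most $-25$ if $x_i=0$, and at least $25$ if $x_i=M$.

Let $x$ be a box solution. If $\xi_i=\hat\xi_i$ for all $i<j$, then $F_{3+j}=\xi_j-\hat\xi_j$. This would be negative if $x_{3+j}=0$ and positive if $x_{3+j}=M$. Both are impossible, so $F_{3+j}=0$. By induction, $\xi=\hat\xi$. The same argument and (2.6) give $F_3=h=0$.

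Next, $-25\le s\le50(M-1/2)$. If $x_2=0$, then $v\le-50$ and $k(v)<s$. If $x_2=M$, then $\delta v\ge\max\{25,s\}$ and $k(v)\ge3v>s$. Both are again impossible, so $s=k(v)$ and $F_1=\varepsilon g/2$.

If $x_1=0$, then $k(v)=-25$, which forces $v<-10$ and $F_1<0$. If $x_1=M$, then $k(v)\ge25$, which forces $v>10$ and $F_1>0$. Hence $0<x_1<M$ and $g=0$. Now (2.6) gives $|v|,|u|<10$. The converse follows from (2.7) and (2.8).

The changes of variables and equations in (2.7) and (2.8) have positive determinants. Eliminating the unit triangular block of the gates, we find that $\det\nabla F$ is a positive multiple of

$$\det\begin{pmatrix}0&g_v&g_u\\-1&k'&0\\0&h_v&h_u\end{pmatrix}=g_vh_u-g_uh_v.\qquad ∎$$

The next proposition is the main step. It says that the last part of every path follows the plane curve $h=0$, and it restricts where that part can begin.

**Proposition 2.3.** *Let $0<\omega\le1/100$ be rational. From the circuit and $\omega$ one can compute, in polynomial time, a rational $\varepsilon>0$ with the following property.*

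*Suppose that a regular path of an $L$-admissible homotopy ends at a box solution $x^*$ from Proposition 2.2. Then $\det\nabla F(x^*)\ge0$. Moreover, there are a terminal arc $\gamma$ from a point $P$ to $(x^*,0)$, a function $\rho$ on $\gamma$, and a positive constant multiple $\tau$ of $t/(1-t)$, such that:*

*(a) on $\gamma$ we have $|v|\le10$, $|u|<10$, $|h|\le\omega$, $|g+\tau\rho|\le\omega$ and $|\rho|\le1$;*

*(b) if $P_1,P_2\in\gamma$ and $v(P_2)\ge v(P_1)+1/4$, then $\rho(P_2)\le\rho(P_1)-c$;*

*(c) if $|v(P)|<10$, then at $P$ we have $|\rho|<c$ and $h_u<\max\{1,|h_v|\}$.*

*Proof.* Points with $\dot t<0$ occur arbitrarily near the end of the path, so (2.4) gives $\det\nabla F(x^*)\ge0$.

Put $T=20(B+1)/\delta$ and $\varepsilon=\eta/T$, where $0<\eta\le\min\{c,\omega/(B+1)\}$ will be fixed below. Define

$$\tau=\frac{2\Lambda t}{\varepsilon(1-t)},\qquad \rho=\frac{d^Tr}{2\Lambda}.$$

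For $t<1$, the equation $H=0$ becomes

$$\xi_g+\tau\rho=0,\qquad F_i+\varepsilon\tau\frac{r_i}{2\Lambda}=0\quad(i\ge2). \tag{2.9}$$

On $Z\times[0,1/2]$, condition (2.3) gives

$$|\rho|\le1,\qquad|\partial_t\rho|\le1,\qquad\|\nabla_x\rho\|_1\le1,\qquad d^T\nabla_x\rho\ge500\delta. \tag{2.10}$$

The four conditions $\tau<T$, $|v|<10$, $|u|<10$ and $x\in\operatorname{int}Z$ hold near the end of the path. The first fails near its start. Let $P$ be the last point where one of them fails, and let $\gamma$ be the arc from $P$ to the end.

On $\gamma$ we have $t\le\eta$ and $|F_i|\le\eta$ for $i\ge2$. By (2.5) and (2.9),

$$|\xi_j|\le B+1,\qquad |h|\le\omega,\qquad|s-k(v)|\le\omega,\qquad|g+\tau\rho|\le\omega.$$

It follows from (2.6) that $|u|<10$, and from (2.7) that $x\in\operatorname{int}Z$. This proves (a). It also shows that $\tau=T$ or $|v|=10$ at $P$.

For (b), the bound $k'\le-1/2$ gives $s(P_2)-s(P_1)\le-1/10$. Each of $\delta v$, $\delta u$ and $\delta'\xi_j$ changes by at most $20\delta$. The mean value theorem and (2.10) yield

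$$\rho(P_2)-\rho(P_1)\le\frac{-50\delta+20\delta}{100}+\eta\le-c.$$

For (c), we have $\tau(P)=T$, so $|\rho(P)|\le(B+1)/T<c$. Suppose that $h_u\ge\max\{1,|h_v|\}$ at $P$. Let $J$ be the Jacobian of (2.9) with respect to $(s,v,u,\xi)$ at $P$. Its determinant has the sign of $\det\partial_xH$.

Form $J_0$ from $J$ by making two changes in the rows $i\ge2$: omit the terms containing $r_i$, and replace $\xi$ by $\hat\xi(v,u)$. Eliminating the gates gives

$$\det J_0=\det\begin{pmatrix}T\rho_s&g_v+T\rho_v&g_u+T\rho_u\\-1&k'&0\\0&h_v&h_u\end{pmatrix}.$$

Here $\rho_v$ denotes $\partial_v\rho+\sum_j(\partial_{\xi_j}\rho)\,\partial_v\hat\xi_j$, and similarly for $\rho_u$. By (2.7) and (2.10), $\rho_s\ge5\delta$ and $|\rho_v|,|\rho_u|\le\delta/100$. Therefore

$$\det J_0\le h_u\Big(-\frac52T\delta+2B+\frac{T\delta}{50}\Big)\le-1.$$

There is a number $E\ge1$, computable in polynomial time from the circuit alone, which bounds the entries of $J$ and $J_0$ and for which the entries of $J-J_0$ are bounded by $E\eta$. Choose $\eta$ so that also $n\cdot n!\,E^n\eta<1$. Then $\det J<0$.

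But $\tau<T$ after $P$, so $\dot t(P)\le0$. This contradicts (2.4), and (c) follows. ∎

We shall repeatedly use the following consequence of (a): on $\gamma$, wherever $|g|>\omega$, the functions $g$ and $\rho$ have opposite signs.

It remains to choose $g$ and $h$. We need a polynomial step function, which we take from the Newton–Schulz iteration for the sign function [7].

**Proposition 2.4.** *For rational $A\ge1$ and $0<\alpha<1/2$, there is a polynomial $\Theta:[-A,A]\to[0,1]$, computed by $O(\log(A/\alpha))$ gates with values in $[-1,1]$, such that*

$$|\Theta(y)-\mathbf 1_{\{y>0\}}|\le\alpha,\qquad|\Theta'(y)|\le\alpha\qquad(\alpha\le|y|\le A).$$

*Proof.* The odd polynomial $S(z)=z(3-z^2)/2$ maps $[0,1]$ increasingly onto itself, with $S'\le3/2$. It satisfies $S(z)\ge1.09z$ on $[0,0.9]$ and $S'\le1/3$ on $[0.9,1]$.

Thus some $j_0=O(\log(A/\alpha))$ iterations map $[\alpha/A,1]$ into $[0.9,1]$. Take $j=2j_0+\lceil\log_3(1/\alpha)\rceil$ and $\Theta(y)=(1+S^{\circ j}(y/A))/2$. ∎

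The next construction encodes a formula by walls in the plane. The idea of representing a quantified formula by planar connectivity follows [5].

**Proposition 2.5.** *Let $\Phi$ be a closed prenex formula with $m\ge1$ variables, and put $\theta=4^{-m}/6$. In time polynomial in $|\Phi|+\log R$ one can construct a circuit for a polynomial $\mu(a,b)$, with gate values $O(R)$ on $[-30R,30R]^2$, such that:*

1. *if $\Phi$ is true, then $\mu\ge\theta/2$ on a path in $[-1,1]^2$ from $(-1,0)$ to $(1,0)$, and at all points $(a,0)$ with $1\le|a|\le30R$;*
2. *if $\Phi$ is false, then $\mu\le-\theta/2$ on a path in $[-1,1]^2$ from $(0,-1)$ to $(0,1)$, and at all points $(0,b)$ with $1\le|b|\le30R$.*

*Proof.* Let $\ell_j=4^{-j}$. For $j=1,\dots,m$, define the fold

$$f_j(a,b)=\begin{cases}(|a|-\ell_j,\ b)&\text{if quantifier }j\text{ is }\forall,\\(a,\ |b|-\ell_j)&\text{if quantifier }j\text{ is }\exists.\end{cases}$$

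We read the sign of the coordinate being folded as the value of variable $j$, with positive meaning true. Put $D_m(a,b)=|a|-|b|$ and $D_{j-1}=D_j\circ f_j$. Then

$$\big|D_j(a,b)-(|a|-|b|)\big|\le\sum_{i>j}\ell_i\le\ell_j/3. \tag{2.11}$$

Given values of the first $j$ variables, call a point *good* if one of the following holds:

- $D_j\ge2\theta$ at the point;
- the folds $f_{j+1},\dots,f_m$ take it to some $(a,0)$ with $|a|\le2\theta$, and their signs complete a satisfying assignment.

In the second case the coordinate folded by $f_i$ has absolute value at least $2\ell_i/3-2\theta\ge2\theta$, so all these signs are defined.

We claim that, if the remaining formula is true, then a path of good points joins $(-\ell_j,0)$ to $(\ell_j,0)$ within $[-\ell_j,\ell_j]^2$. For $j=m$, take the segment. For $j<m$, write $\ell=\ell_{j+1}$ and use downward induction.

If the next quantifier is universal, there is a path for each value $\sigma=\pm1$ of its variable. Lift these paths by $(a,b)\mapsto(\sigma(a+\ell),b)$. The lifts meet at the origin and end at $(\pm2\ell,0)$.

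If it is existential, take a value $\sigma$ which makes the remaining formula true, and lift its path by $(a,b)\mapsto(a,\sigma(b+\ell))$. The lift ends at $(\pm\ell,\sigma\ell)$.

In both cases the lifted points are good. Join the two ends to $(\pm4\ell,0)$ by segments. The images of these segments under $f_{j+1}$ satisfy $|a|-|b|\ge\ell$. By (2.11), $D_j\ge2\ell/3\ge2\theta$ on the segments. This proves the claim.

Now replace every $|y|$ in the computation of $D_0$ by $y(2\Theta(y)-1)$, using Proposition 2.4 with $A=30R+1$. The replacement has absolute value at most $|y|$, so all arguments stay in $[-A,A]$. Each replacement makes an error of at most $2A\alpha$. These errors only add, because the folds are $1$-Lipschitz. Call the result $\tilde D_0$.

Apply $\Theta$ to each coordinate being folded. Evaluate the quantifier-free part of $\Phi$ on the resulting numbers, using $1-y$ for negation and multiplication for conjunction. This gives $\tilde\phi\in[0,1]$. Put

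$$\mu=\tilde D_0+\theta(2\tilde\phi-1).$$

With an $\alpha$ of polynomial bit length, we have $|\tilde D_0-D_0|\le\theta/4$ on the whole square, and $\tilde\phi\ge7/8$ at good points of the second kind. Hence $\mu\ge\theta/2$ at all points that are good for $j=0$. By (2.11), these include the points $(a,0)$ with $|a|\ge1$. This proves the first assertion.

The second follows in the same way after exchanging $a$ and $b$ and negating $\Phi$. ∎

We can now prove the main results.

**Theorem 2.1.** *Given integers $m\ge1$ and $L\ge48$, one can construct, in time polynomial in $m+\log L$, a rational quadratic map $F$ in dimension $O(m+\log L)$ with the following properties.*

1. *For every $M\in[1,L]$ there is exactly one box solution $x^*$. It is independent of $M$, lies in $(0,1)^n$, and has nonsingular Jacobian.*
2. *Every regular path of an $L$-admissible homotopy which ends at $x^*$ has at least $2^m$ turning points, and its $x$-component has length at least $2^m$.*
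3. *In particular, these bounds hold for the curve of (2.1) for every $M\in[1,L/48]$ and every regular starting point.*

*Proof.* Let $j$ be the least integer with $2^j\ge10^4\,2^mR/\delta$. The Chebyshev polynomial

$$C(v)=\cos\big(2^j\arccos(v/R)\big)$$

is computed by $j$ iterations of $z\mapsto2z^2-1$. On $[-R,R]$ it satisfies $|C|\le1$ and $|C'|\le4^j$. Take $\Theta$ with $A=R^2$ and $\alpha=1/(1+4^j)$, and put

$$g=v\big(c/10+C(v)^2\big),\qquad h=u-\Theta(v^2-1)C(v),\qquad\omega=c/100.$$

This pair satisfies (2.6) and needs $O(m+\log L)$ gates. Define $F$ by (2.8), with $\varepsilon$ from Proposition 2.3. The pair has exactly one common zero in $[-R,R]^2$. There $v=0$ and $g_vh_u-g_uh_v=g_v>0$. Proposition 2.2 gives the first assertion.

Consider the terminal arc $\gamma$ of a path ending at $x^*$. For $|v|\le1/2$ we have $h_u=1$ and $|h_v|\le1$. Thus (c) gives $|v(P)|>1/2$. We may assume $v(P)>1/2$, since the other case is symmetric.

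The arc contains a point with $v=1/4$, where $g>\omega$ and hence $\rho<0$. By (b), $\rho<-c$ at all points of $\gamma$ with $v\ge1/2$. Now (c) forces $v(P)=10$. Thus $v$ takes every value in $[2,3]$ on $\gamma$.

For $v\in[2,3]$, property (a) and $c<|\rho|\le1$ give

$$C(v)=0\ \Longrightarrow\ \tau<1/2,\qquad C(v)=\pm1\ \Longrightarrow\ \tau\ge1\ \text{ and }\ \pm u\ge1/2.$$

The interval $[2,3]$ contains at least $2^j/(2\pi R)-2\ge200\cdot2^m/\delta$ consecutive oscillations of $C$ through the values $0,1,0,-1,0$. Follow $\gamma$ backward and mark its first passage through each corresponding value of $v$.

Each oscillation contributes a local maximum of $t$. Since

$$x_3-x_1/2-1/4=\delta u/100, \tag{2.12}$$

each also contributes at least $\delta/200$ to the length. This proves the second assertion. The third follows from Proposition 2.1. ∎

**Theorem 2.2.** *Given a closed prenex formula $\Phi$ and an integer $L\ge48$, one can construct, in time polynomial in $|\Phi|+\log L$, a rational quadratic map $F$ with the following properties.*

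1. *For every $M\in[1,L]$ there are exactly seven box solutions. They are independent of $M$, lie in $(0,1)^n$, and have nonsingular Jacobians. They can be computed to $b$ bits in time polynomial in $|\Phi|+\log L+b$.*
2. *Suppose that a regular path of an $L$-admissible homotopy ends at one of them. At its end point, the affine function $u$ defined by (2.12) satisfies $u>2$ if $\Phi$ is true, and $u<-2$ if $\Phi$ is false.*
3. *In particular, this holds for the end point of the curve of (2.1) for every $M\in[1,L/48]$ and every regular starting point.*

*Proof.* **Step 1: a fixed plane curve.** Put

$$g=v(v^2+u^2-25),\qquad h_0=u\big((v-4)^2+u^2-9\big)\big((v+4)^2+u^2-9\big).$$

The zero set of $h_0$ consists of the $v$-axis and two circles. They cross at the four *nodes* $(\pm1,0)$ and $(\pm7,0)$.

The pair $(g,h_0)$ has seven common zeros. Its Jacobian determinant is negative at $(0,0)$ and $(\pm5,0)$, and positive at the four points $(\pm4,\pm3)$.

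For a node $\nu=(v_\nu,0)$, let $\Delta_\nu$ be the closed disc of radius $1/2$ about it. The function $g$ has no zero in these discs. Four branches of $\{h_0=0\}$ leave each disc. Within the disc, apart from the node, $h_0$ is positive on one of the diagonals $u=\pm(v-v_\nu)$ and negative on the other.

Each diagonal divides the four branches into two pairs. Call a diagonal *true* if it pairs the downward branch with the horizontal branch pointing toward the origin. Call the other diagonal *false*.

**Step 2: inserting the formula.** At each node choose $\iota\in\{-1,1\}$ so that, in the coordinates

$$a=10(v-v_\nu+\iota u),\qquad b=10(v-v_\nu-\iota u),$$

the true diagonal is $b=0$. Take $\mu$ and $\theta$ from Proposition 2.5. Put $\mu_\nu=\pm\mu(a,b)$, using the sign of $h_0$ on the true diagonal. Define

$$\chi_\nu=\Theta\big(1/8-(v-v_\nu)^2-u^2\big),\qquad h=h_0+\sum_\nu\chi_\nu(\mu_\nu-h_0),$$

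where $\Theta$ now has $A=10R^2$ and a new tolerance $\alpha$.

Let $\omega=c_0\theta$, where $c_0>0$ is a sufficiently small absolute rational constant. The $C^1$ norms of the $\mu_\nu-h_0$ on $[-R,R]^2$ have bounds of polynomial bit length. We can therefore choose $\alpha\le\omega$, also of polynomial bit length, so that each summand has $C^1$ norm at most $\omega/4$ on the part of the square outside its own disc. In particular, (2.6) holds. Define $F$ by (2.8), with $\varepsilon$ from Proposition 2.3.

Outside the discs, $h$ is $\omega$-close to $h_0$ in $C^1$. For small $c_0$, the pair $(g,h)$ thus has exactly seven common zeros in the square. They are close to those of $(g,h_0)$ and have the same determinant signs.

Near each of them, Newton's iteration with the Jacobian frozen at that of $(g,h_0)$ at the corresponding unperturbed zero is a contraction on a fixed disc. By (2.5), it can be carried out with polynomial precision. Together with Proposition 2.2, this proves the first assertion.

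Suppose from now on that $\Phi$ is true. Proposition 2.5 gives a *wall* in each disc, namely a path joining the two ends of the true diagonal on which $\mu\ge\theta/2$. Within distance $1/4$ of the node, $\chi_\nu\ge1-\alpha$. Farther out, the wall lies on the diagonal, where $h_0$ and $\mu_\nu$ have the same sign and $|h_0|\ge1$. For small $c_0$ it follows that

$$|h|>\omega\quad\text{on every wall}. \tag{2.13}$$

**Step 3: excluding the wrong end points.** Proposition 2.3 excludes the three solutions with negative determinant. Suppose that a path ends at the solution near $(v,u)=(4,-3)$. Follow the projection of its terminal arc $\gamma$ backward in the plane.

Outside the discs, (a) gives $|h_0|\le2\omega$. For small $c_0$, the projection therefore lies there in thin, disjoint strips about the arcs of $\{h_0=0\}$. Inside a disc it cannot cross the wall, by (2.13). By the Jordan curve theorem, it can pass from one strip to another only if the true diagonal pairs their branches.

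Consequently, from the lower right semicircle the projection can continue in two ways:

- through $\Delta_{(1,0)}$ to the strip along the axis toward the origin, which we cut at $v=-1/4$;
- through $\Delta_{(7,0)}$ to the strip along the diameter of the right circle, which we cut at $v=19/4$.

On the first cut $g>\omega$, and on the second $g<-\omega$.

Let $P_2$ be the first point of the backward arc which lies on a cut. If there is none, let $P_2=P$. Up to $P_2$ we have $|v|<10$, and every point with $|v-4|\le1/2$ lies in the strip about the lower right semicircle. On that part of the strip, $h_u\ge\max\{1,|h_v|\}$. Property (c) and the positions of the cuts therefore give $|v(P_2)-4|>1/2$.

On the semicircle itself, $g=8v(v-4)$. If $v(P_2)>9/2$, the arc has passed through a point of its strip with $v=17/4$. There $g>\omega$, so $\rho<0$. By (b), $\rho(P_2)<-c$. This rules out $P_2=P$, by (c). It also rules out the second cut, where $\rho>0$.

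If $v(P_2)<7/2$, the arc has passed through a point of the same strip with $v=15/4$. There $g<-\omega$, so $\rho>0$. By (b), $\rho(P_2)>c$. This rules out $P_2=P$ and the first cut, where $\rho<0$. Both cases are contradictory.

Replacing $(v,g,\rho)$ by $(-v,-g,-\rho)$ in this argument excludes the solution near $(-4,-3)$. The path must therefore end near $(4,3)$ or $(-4,3)$.

If $\Phi$ is false, the walls join the ends of the false diagonals. The argument reflected in the $v$-axis then excludes the two upper solutions. This proves the second assertion, and Proposition 2.1 gives the third. ∎

We finish with the consequences for the algorithm of [4]. A run counts as successful if its end point solves (1.1). The alternative stopping test $\langle x^*,F(x^*)\rangle<\varepsilon$ in [4] does not certify this, because the inner product is nonpositive at every box solution.

**Corollary 2.1.**

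1. *For quadratic $F$ and $M=10$, it is PSPACE-hard to output a point within $10^{-8}$, in the maximum norm, of an end point reached by (2.1) from some regular starting point.*
2. *Given $\Phi$ and an integer $\bar M\ge1$ in binary, one can construct in polynomial time a quadratic NCP with exactly two solutions in the box of side $\bar M$. Both lie in the unit box and can be approximated in polynomial time. If $\Phi$ is true, every run with $M\in[1,\bar M]$ and a regular starting point succeeds. If $\Phi$ is false, every such run fails. Deciding whether some such run succeeds is therefore PSPACE-hard.*

*Proof.* Regular starting points exist by Lemma 2.1. For the first assertion, apply Theorem 2.2 with $L=480$. At an end point, the left side of (2.12) exceeds $4\cdot10^{-8}$ in absolute value. The approximation determines its sign and hence the truth value of $\Phi$. Lemma 2.3 gives the hardness.

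For the second, take $L=48\bar M$ and append a variable $x_{n+1}$ with $F_{n+1}=u-1$. Exactly the two solutions with $u>2$ extend to solutions of the new NCP, and they do so with $x_{n+1}=0$.

The first $n$ components of the reduced homotopy are unchanged. For $0<t\le1$, the last component has exactly one root $x_{n+1}\in(0,M)$, and its derivative in $x_{n+1}$ is positive. Regularity is thus unaffected, and the new curve projects onto the old one.

If $\Phi$ is true, then $F_{n+1}>1$ at the end point, so $x_{n+1}=0$ and the run succeeds. If $\Phi$ is false, then $F_{n+1}<-3$ there and the run fails. ∎

## 3. Examples

The following examples show what our hypotheses include and why restrictions of this kind are needed.

**Example 3.1.** (When a good starting point exists) Let $F$ be polynomial, and let $x^*\in(0,M)^n$ be a zero at which $J=\nabla F(x^*)$ has no real eigenvalue in $(-\infty,0]$. Take $x^{(0)}=x^*$ and $y^{(0)}=z^{(0)}=\beta(1,\dots,1)^T$.

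Then $H(x^*,t)=0$ for all $t$. For small $\beta>0$, the matrix $\partial_xH(x^*,t)=(1-t)J+tI+O(\beta)$ is nonsingular on $[0,1]$. By the implicit function theorem, nearby regular starting points give paths to $x^*$ with no turning points and arbitrarily small length in $x$.

Theorem 2.1 shows that uniqueness of the solution and nonsingularity of $J$ cannot replace the eigenvalue condition.

**Example 3.2.** (Regularity and admissibility) The constant curve $x=x^*$ of Example 3.1 lies in the zero set for every interior zero $x^*$, whatever its Jacobian. Thus regularity cannot be omitted from our theorems.

If $\det J>0$, the choice $r=J(x-x^*)$ makes this constant curve a regular path. Thus admissibility cannot be omitted either.

**Example 3.3.** (Scaled fixed-point homotopies) Let $r=D(x-x^{(0)})$, where $D$ is any positive diagonal matrix, $M\ge1$ and $x^{(0)}\in[0,M]^n$. Multiplying $D$ by a positive constant only reparametrizes $t$, so we may assume $\operatorname{tr}D\ge1$.

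Condition (2.3) then holds with $\Lambda=(M+1)\operatorname{tr}D$ for every $L\ge M+1$. The second assertions of Theorems 2.1 and 2.2 therefore apply to the standard homotopy of [3] under all diagonal scalings at once.

## 4. Conclusion

The homotopy of Ding and Yin needs no assumption on $\nabla F$ for its curve to exist. We have shown that, without such assumptions, no choice of regular starting point need make the curve short or lead it to an existing solution. Predicting its outcome is PSPACE-hard even when the starting point may be chosen freely. All of this already happens for quadratic maps whose solutions in the box are easy to compute.

These are worst-case results about the exact curve. The maps have coefficients of polynomial bit length but are badly scaled, and each is constructed for a prescribed range $1\le M\le\bar M$. We do not know whether one map can serve for all $M\ge1$, or whether the same results hold for affine $F$.
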